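# The Optimal Bias–Speed Trade-off in Federated Learning with Intermittently Available Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some clients are rarely available, a federated learning server can converge faster by accepting a biased model. Rodio et al. bounded the two sides of this trade-off and proposed to exclude clients whose availability is low or strongly correlated. We determine the best possible trade-off up to universal constants, for all target weights, availabilities, noise levels, heterogeneity levels $\Gamma$ and condition numbers $\kappa$. Our lower bound covers every algorithm and every exogenous availability process. Under any stationary ergodic finite Markov chain, explicit clipped weights attain it up to an exponentially small transient, and correlation affects only that transient. Excluding a set of clients and unbiasing the others can lose a factor $\kappa^{2/3}$, and this exponent is tight. We also determine the statistical price of not knowing $\Gamma$.

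## I. Introduction

In federated learning (FL) [2], a server trains a model with devices that it does not control. Some take part in almost every round. Others appear seldom, in long bursts, or together with their neighbors. Restoring the intended importance of a rare client requires amplifying its few updates, and hence their noise.

Rodio, Faticanti, Marfoq, Neglia and Leonardi [1] studied this conflict under Markovian availability. From an upper bound on the error they derived three guidelines: exclude the least available clients (A), exclude the most correlated ones (B), and give unbiased weights to the rest (C). Their algorithm, CA-Fed, applies these guidelines with an online estimate of the data heterogeneity. An upper bound, however, cannot tell how much is gained by accepting bias, or whether exclusion is the right way to gain it.

This paper answers both questions. We show that:

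1. no algorithm has worst-case error below $\mathcal R/51$, where $\mathcal R$ is an explicit function of the problem parameters (Theorem 2);
2. a sharp version of the error decomposition in [1] leads to clipped weights with error $O(\mathcal R)$ after a transient (Theorems 1 and 3);
3. the best choice of excluded clients loses a factor $\Theta(\kappa^{2/3})$ in the worst case, for any fixed number $N\ge3$ of clients (Theorem 4);
4. a method that is not told $\Gamma$ must pay a logarithmic price, which we identify for every configuration (Theorem 5).

Section II gives the problem and earlier work. Section III derives the optimal trade-off, and Section IV gives an algorithm that attains it. Section V evaluates exclusion. Section VI discusses unknown heterogeneity, correlation and limitations, and Section VII concludes. Proofs are in the Appendix.

## II. Background and Related Works

A set $\mathcal K$ of $N$ clients minimizes
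$$F(w)=\sum_{k\in\mathcal K}\alpha_kF_k(w),\qquad w\in\mathbb R^d,$$
where the *target importance* $\alpha$ is a positive probability vector. For any probability vector $p$, let $F_p=\sum_kp_kF_k$ and $p(S)=\sum_{k\in S}p_k$. Stars denote minimum values, and $w^*,w_k^*$ minimize $F,F_k$. We write
$$\epsilon(w)=F(w)-F^*,\qquad \epsilon_p(w)=F_p(w)-F_p^*.$$

Training lasts $T$ rounds, and only the clients in $A_t$ are available in round $t$. If client $k$ has availability $\pi_k$ and aggregation weight $q_k$, then FedAvg optimizes $F_p$ with $p_k\propto\pi_kq_k$. With $\kappa$ and $\Gamma$ as in Assumption 1 below, [1, Theorem 1] states that
$$\epsilon(w)\le2\kappa^2\epsilon_p(w)+2\kappa^4\chi^2_{\alpha\|p}\,\Gamma.\tag{1}$$
This bound is infinite when a client is excluded. A variant [1, Theorem 3] has bias term $8\kappa^4d_{TV}^2(\alpha,p)\Gamma'$, where $\Gamma'$ itself depends on $p$.

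Stored updates reduce the effect of irregular participation [3], [4], [5], and [4] proves optimization lower bounds in terms of hitting times. These works aim at the unbiased objective.

Closer to our question, Even, Massoulié and Scaman [6] prove that filtering clients is optimal for a single client's objective. In the smooth strongly convex case, their bounds match when $\kappa=1$. Su et al. [7] find the minimax distance to the optimum under adversarial dropouts. Asiaee and Aryan [8] optimize a bias–variance upper bound for two groups, and Morishita [9] studies the error floor caused by misspecified weights. Kuruzov et al. [10] obtain optimal weights when clients are independent, zero-mean distortions of a common objective. To our knowledge, no earlier result gives the minimax error in the setting of [1] jointly in $\alpha$, the availabilities, $\Gamma$ and $\kappa$.

Several of our tools are classical. For $\kappa=d=1$ and Gaussian noise, the problem is to estimate a linear functional over a convex set, where the duality between linear weights and two-point lower bounds is well known [11]. Flattened and truncated importance weights are used under covariate shift [12], [13]. Section VI-A uses the adaptation techniques of [14], [15], [16]. The new difficulty is that clients have different, unknown curvatures. This is the source of the factor $\rho$ and of the exponents $3/2$ and $2/3$ below.

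## III. Analysis

### A. Main assumptions

**Assumption 1.** Each $F_k$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, with $\kappa=L/\mu$. Moreover, $\max_k\{F_k(w^*)-F_k^*\}\le\Gamma$.

**Assumption 2.** An available client draws $E$ fresh batches per round. Batches are independent of each other and of the availability process. A batch gradient of client $k$ is unbiased, with variance at most $\sigma_k^2$, where $\sigma_k>0$.

Let $\mathcal F(\Gamma)$ be the class of such instances. Reference [1] restricts the model to a compact set containing the minimizers in its interior. Our lower bounds also hold on any sufficiently large set of that kind.

Let $\hat n_k=E\,|\{t\le T:k\in A_t\}|$ be the number of batches of client $k$. For a nonzero vector $n\ge0$ of realized or expected counts, define
$$v_k=\frac{\sigma_k^2}{\mu n_k}\in(0,\infty],\qquad V(x)=\sum_kx_k^2v_k,\qquad s=\Big(\sum_k\frac1{v_k}\Big)^{-1/2},$$
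with $0\cdot\infty=0$. By Cauchy–Schwarz, $s^2$ is the minimum of $V$ over probability vectors.

### B. Main theorems

We measure the mismatch between $\alpha$ and $p$ by
$$\rho(p)=\max_{S\subseteq\mathcal K}\frac{1+(\kappa-1)\alpha(S)}{1+(\kappa-1)p(S)},\qquad B(p)=\Gamma\min\{1,\kappa\,d_{TV}^2(\alpha,p)\}.$$
Note that $1\le\rho(p)\le1+(\kappa-1)d_{TV}(\alpha,p)\le\kappa$. Theorem 1 (proof in Appendix A) replaces (1).

**Theorem 1 (A sharp decomposition of the error).** *Under Assumption 1, for all $p$ and $w$,*
$$\epsilon(w)\le\rho(p)\,\big[\,4\epsilon_p(w)+16B(p)\,\big].$$

The bound stays finite under exclusion, and its heterogeneity constant does not depend on $p$. It implies
$$\epsilon(w)\le4\kappa\,\epsilon_p(w)+32\kappa^{3/2}d_{TV}^2(\alpha,p)\,\Gamma.\tag{2}$$
Since $4d_{TV}^2\le\chi^2$, this lowers both powers of $\kappa$ in (1).

We now define the optimal error:
$$M(u)=\min_{0\le x\le\alpha}\Big\{\sqrt{V(x)}+u\,\|\alpha-x\|_1\Big\},\qquad u\ge0,$$
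$$\Delta=\max\Big\{s,\ \min\big\{\sqrt\Gamma,\ M(\sqrt{\kappa\Gamma})\big\}\Big\},$$
$$\boxed{\ \mathcal R(n,\Gamma)=\Delta^2+\Delta\,M\big((\kappa-1)\Delta\big).\ }$$
The minimizer can move by $\Delta/\sqrt\mu$ without being detected. The second term of $\mathcal R$ is the further cost of this move when poorly observed clients have large curvature.

The function $\mathcal R$ is continuous and nondecreasing in $\Gamma$, and $\mathcal R(n/\ell,\ell\Gamma)=\ell\,\mathcal R(n,\Gamma)$. Hence
$$\mathcal R(n/\ell,\Gamma)\le\ell\,\mathcal R(n,\Gamma)\qquad\text{for }\ell\ge1.\tag{3}$$

**Theorem 2 (A lower bound for all algorithms).** *Consider any availability process. Let $\mathcal E$ be an event of positive probability determined by $(A_t)_{t\le T}$, and let $n\ne0$ satisfy $n\ge\mathbb E[\hat n\mid\mathcal E]$. There are two one-dimensional instances in $\mathcal F(\Gamma)$ such that the output $\hat w$ of any algorithm satisfies, on one of them,*
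$$\mathbb E[\epsilon(\hat w)\mid\mathcal E]\ge\mathcal R(n,\Gamma)/51.$$
*This holds even if the algorithm knows the availability trace in advance and receives every batch loss as a function of $w$.*

The proof is in Appendix C. For a stationary process, the sure event gives $n_k=E\pi_kT$. Taking $\mathcal E$ to be a single trace gives the bound for its realized counts.

For a nonempty $S$, let $\alpha^S=\alpha\mathbf 1_S/\alpha(S)$. These are the weights obtained by retaining $S$ and applying guideline C. If $\delta=1-\alpha(S)$, then
$$d_{TV}(\alpha,\alpha^S)=\delta,\qquad\rho(\alpha^S)=1+(\kappa-1)\delta.\tag{4}$$

**Corollary 1 (The cost of missing clients).** *Let*
$$\mathcal B(\delta)=\big(1+(\kappa-1)\delta\big)\min\{1,\kappa\delta^2\}\,\Gamma\ \asymp\ \begin{cases}\kappa\delta^2\,\Gamma,&\delta\le1/\kappa,\\ \kappa^2\delta^3\,\Gamma,&1/\kappa\le\delta\le1/\sqrt\kappa,\\ \kappa\delta\,\Gamma,&\delta\ge1/\sqrt\kappa.\end{cases}$$
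*The minimizer of $F_{\alpha^S}$ has error at most $16\mathcal B(\delta)$. Every algorithm that hears only from $S$ has worst-case error at least $\mathcal B(\delta)/51$, for every $T$.*

The first claim follows from Theorem 1 and (4). The second follows from Theorem 2, because $M(u)\ge u\delta$ when $n$ vanishes outside $S$. Taking $\delta\asymp\kappa^{-1/2}$ shows that the exponent $3/2$ in (2) is optimal.

### C. Minimizing the total error

An optimal stochastic method reduces $\epsilon_p$ to order $V(p)$. Theorem 1 therefore suggests minimizing
$$\Psi(p)=\rho(p)\,\big[V(p)+B(p)\big].$$
The next two lemmas (proofs in Appendix B) do so up to a constant.

**Lemma 1 (Clipping).** *The minimum defining $M(u)$ is attained at $x_k^{(u)}=\min\{\alpha_k,\theta/v_k\}$ for some $\theta\ge0$, with $\theta>0$ if $u>s$. There is also a vector $b^{(u)}\in[0,u]^N$ such that*
$$\sum_k\big(b^{(u)}_k\big)^2/v_k\le1,\qquad\langle\alpha,b^{(u)}\rangle=M(u).$$

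**Lemma 2 (Optimal weights).** *Let $r=\mathcal R/\Delta^2$ and $x=x^{((\kappa-1)\Delta)}$. Let $y_k=s^2/v_k$ if $\sqrt\Gamma\le2\Delta$, and $y=x^{(\sqrt{\kappa\Gamma})}$ otherwise. The probability vector*
$$p^\star_k\propto\max\{y_k,\ x_k/r\}$$
*satisfies $\Psi(p^\star)\le9\,\mathcal R(n,\Gamma)$.*

The vector $y$ locates the minimizer. The floor $x/r$ keeps enough weight on rare clients to guard against their curvature. Every client with $n_k>0$ receives positive weight. When the noise levels are equal, the weight per batch $p_k^\star/n_k$ is a nondecreasing function of $\alpha_k/n_k$.

*Guideline A′: cap the aggregation weights of the least available clients instead of setting them to zero.*

As an example, take two clients with equal importance, $v_1\le v_2$ and $\Gamma=0$. Then $\mathcal R\asymp\min\{\sqrt{v_1v_2},\kappa v_1\}$. Unequal availability is therefore costly even when all clients share a minimizer.

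## IV. Proposed Algorithm

### A. Core steps

**Assumption 3.** The process $(A_t)$ is a stationary, irreducible, aperiodic finite Markov chain, with $\pi_k=\mathbb P(k\in A_t)>0$.

Arbitrary spatial correlation is allowed. Call a block of $\tau$ rounds *good* if every client $k$ is available in at least $\pi_k\tau/8$ of them. Fix $\tau$ such that, from every state, the next block is good with probability at least $1/2$. The ergodic theorem guarantees that such a $\tau$ exists.

We use the multi-stage accelerated method of Ghadimi and Lan [17], in the following form. Suppose it has $K$ unbiased gradients of variance at most $\varsigma^2$ for a $\mu$-strongly convex, $L$-smooth function, and a bound $\epsilon_0$ on the initial gap. Then its expected final gap is at most
$$C_0\Big(\epsilon_0\,e^{-K/(C_0\sqrt\kappa)}+\frac{\varsigma^2}{\mu K}\Big),\tag{5}$$
where $C_0$ is universal.

> **Algorithm 1.** Input: weights $p$, block length $\tau\le T$, initial model $w_0$, and $\epsilon_0\ge\max_k\{F_k(w_0)-F_k^*\}$.
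>
> 1. Start the method of [17] on $F_p$, with budget $K=\lceil\lfloor T/\tau\rfloor/4\rceil$.
> 2. During each block, keep its current query point fixed.
> 3. For each client $k$, average the batch gradients from its first $\lceil\pi_k\tau/8\rceil$ available rounds in the block. Call the result $g_k$.
> 4. If the block is good, answer the query with $\sum_kp_kg_k$. Otherwise discard the block.
> 5. Return the method's output after $K$ answers, or $w_0$ if time runs out.

Each available client sends at most one vector per round, as in FedAvg.

### B. Guarantees

To show that Theorem 2 is also tight at short horizons, we consider an *upload model*. Here batch losses have the form $F_k(w)+\langle\xi,w\rangle$, and clients may send them to the server. The instances of Theorem 2 have this form, with Gaussian $\xi$. Let $\hat F_k$ be the average batch loss of client $k$, and let $\hat F_p=\sum_kp_k\hat F_k$.

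**Theorem 3 (Matching upper bounds).** *Let Assumptions 1 and 2 hold.*

*(a) Under Assumption 3, with $n_k=E\pi_kT$, Algorithm 1 satisfies*
$$\mathbb E\,\epsilon(\hat w)\le C\,\Psi(p)+C\kappa\epsilon_0\exp\Big(-\frac{T}{C\tau\sqrt\kappa}\Big)$$
*for a universal constant $C$.*

*(b) In the upload model, fix any trace with counts $n\ne0$. If $V(p)<\infty$, the minimizer of $\hat F_p$ has expected error at most $16\Psi(p)$.*

The proof is in Appendix D. With $p=p^\star$, part (b) and Theorem 2 place the minimax error of every such trace between $\mathcal R/51$ and $144\mathcal R$ in the upload model. They also show that $\mathcal R\asymp\min_p\Psi(p)$.

Part (a) gives error $O(\mathcal R)$ from gradients alone once
$$T\ge C\tau\sqrt\kappa\,\ln(2+\kappa\epsilon_0/\mathcal R).\tag{6}$$
Knowing $\epsilon_0$ does not circumvent Theorem 2 as long as $\epsilon_0\ge\Gamma+\kappa\Delta^2$, because the hard instances then satisfy the initial bound. The threshold (6) does not grow with the noise, so every regime of $\mathcal R$ with $n>0$ occurs beyond it.

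## V. Evaluation of Client Exclusion

Guidelines A–C of [1] produce weights of the form $\alpha^S$. We compare the best such weights with the optimum. Let $\Lambda\le N$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain some $\alpha_kv_k$.

**Theorem 4 (The price of exclusion).**

*(a) For all parameters, $\min_S\Psi(\alpha^S)\le288\,\Lambda\,\kappa^{2/3}\,\mathcal R(n,\Gamma)$.*

*(b) For every $\kappa\ge8$, there is a quadratic instance with three clients, $\Gamma=0$ and $\mathcal R\le3\kappa^{1/3}$ with the following property. With probability at least $1/2$, the minimizers of $\hat F_{\alpha^S}$ have error at least $\kappa/3456$ for all nonempty $S$ simultaneously.*

The proof is in Appendix E. The loss in (b) persists even if $S$ is chosen with hindsight.

The instance has a frequent, a rare and a very rare client. The very rare one is too noisy to keep at full weight. Dropping the rare one too ignores its curvature. Keeping it at full weight injects noise, which is costly in the direction where the very rare client has large curvature. An intermediate weight balances the two effects.

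## VI. Discussion

### A. When the heterogeneity is unknown

The weights $p^\star$ depend on $\Gamma$, which [1] identifies as hard to estimate. Let $R_0=\mathcal R(n,0)$, and define
$$j(\Gamma)=\min\big\{j\in\mathbb Z_{\ge0}:\ \mathcal R\big(n/(j+1),\Gamma\big)\le2^jR_0\big\},\qquad\mathcal R^{\rm ad}(\Gamma)=2^{j(\Gamma)}R_0.$$
The minimum exists by (3), and $\mathcal R^{\rm ad}(0)=R_0$.

**Theorem 5 (The price of not knowing $\Gamma$).**

*(a) Consider any availability process with $n=\mathbb E\hat n\ne0$. If an algorithm has expected error at most $AR_0$ throughout $\mathcal F(0)$, then for every $\Gamma$ its worst-case expected error on $\mathcal F(\Gamma)$ is at least $c(A)\,\mathcal R^{\rm ad}(\Gamma)$. Here $c(A)>0$ depends only on $A$.*

*(b) Fix a trace with counts $n\neq0$ in the upload model with Gaussian noise. One algorithm, which does not know $\Gamma$, has expected error $O(\mathcal R^{\rm ad}(\Gamma))$ for every $\Gamma$.*

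The proof is in Appendix F. If all $n_k>0$ and $\Gamma$ is large, then $\mathcal R\asymp V(\alpha)$, whereas
$$\mathcal R^{\rm ad}\asymp V(\alpha)\ln\big(2+V(\alpha)/R_0\big).$$
Thus a method that is rate-optimal when $\Gamma=0$ must lose a logarithmic factor to unbiased weights on some heterogeneous instance. This includes methods that observe loss values, as CA-Fed does.

### B. The role of correlation

Suppose each client follows a two-state chain,
$$\mathbb P(k\in A_{t+1}\mid A_1,\dots,A_t)=\pi_k+\lambda_k(\mathbf 1_{k\in A_t}-\pi_k),$$
with any coupling across clients. Appendix D shows that one may take
$$\tau=\Big\lceil\max_k\frac{64}{\pi_k(1-|\lambda_k|)}\Big\rceil\,\lceil8\ln(2N)\rceil.\tag{7}$$

*Guideline B′: beyond the horizon (6), handle correlation through the block length, and choose the weights without reference to it.*

Some transient is unavoidable. Suppose a cluster of importance $\delta<1$ follows one stationary chain with parameters $(\pi,\lambda)$. Applying Theorem 2 to the event that it never appears gives the lower bound
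$$(1-\pi)\big(1-\pi(1-\lambda)\big)^{T-1}\,\mathcal B(\delta)/51.$$

### C. Limitations

We do not claim that the threshold (6) is optimal. Below it, our bounds match only conditionally on the trace and in the upload model. Theorem 5(b) also uses that model. Theorem 4 concerns a single retained set, whereas CA-Fed may change its set over time. Theorems 2 and 5(a) apply to CA-Fed without this restriction.

## VII. Conclusion

The explicit quantity $\mathcal R$ determines, up to universal constants, how much any FL algorithm can gain by accepting bias. Clipped weights attain it, and Markovian correlation only delays the time at which they do. Replacing clipping by exclusion can cost a factor $\kappa^{2/3}$.

## Appendix

Rescaling $w$ by $\sqrt\mu$ leaves $\epsilon$, $\Gamma$ and $v$ unchanged. We therefore assume $\mu=1$ and $L=\kappa$, and write $G=\sqrt{\kappa\Gamma}$.

### A. Proof of Theorem 1

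For every $c\ge0$,
$$\langle\alpha,h\rangle\le\rho(p)\,\langle p,h\rangle\qquad\text{for all }h\in[c,\kappa c]^N.\tag{8}$$
Indeed, the inequality is linear in $h$, and it holds at the vertices by the definition of $\rho$. We use it to prove two bounds, which together give the theorem.

*First bound.* Let $\delta=d_{TV}(\alpha,p)$ and $\zeta=\|\nabla F_p(w^*)\|$. Smoothness gives $\|\nabla F_k(w^*)\|^2\le2\kappa\Gamma$. Since $\nabla F(w^*)=0$,
$$\zeta^2=\Big\|\sum_k(p_k-\alpha_k)\nabla F_k(w^*)\Big\|^2\le8\kappa\delta^2\Gamma.\tag{9}$$
Define
$$D_k=F_k(w)-F_k(w^*)-\langle\nabla F_k(w^*),w-w^*\rangle,\qquad D=\sum_kp_kD_k.$$
Each $D_k$ lies in $[c,\kappa c]$ with $c=\|w-w^*\|^2/2$. By (8), $\epsilon(w)=\sum_k\alpha_kD_k\le\rho D$. Moreover,
$$D\le\epsilon_p(w)+\zeta\|w-w^*\|\le\epsilon_p(w)+\zeta\sqrt{2D}\le\epsilon_p(w)+\zeta^2+D/2.$$
Hence $\epsilon(w)\le\rho\,[2\epsilon_p(w)+16\kappa\delta^2\Gamma]$.

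*Second bound.* Let $e_k=F_k(w)-F_k^*$ and $\bar e=\sum_kp_ke_k$. Since $F_p^*\le F_p(w^*)$, we have $\bar e\le\epsilon_p(w)+\Gamma$.

Some client $j$ has $e_j\le\bar e$, so $\|w-w_j^*\|\le\sqrt{2\bar e}$. All local minimizers lie within $\sqrt{2\Gamma}$ of $w^*$. For every $k$, therefore,
$$e_k\le\frac\kappa2\big(\sqrt{2\bar e}+2\sqrt{2\Gamma}\big)^2\le\kappa c,\qquad c:=3\bar e+6\Gamma.$$
Applying (8) to $h_k=\max\{e_k,c\}$ gives
$$\epsilon(w)\le\sum_k\alpha_ke_k\le\rho\,(\bar e+c)\le\rho\,[4\epsilon_p(w)+10\Gamma].\qquad\blacksquare$$

### B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $0\le x\le\alpha$, and let $b\in[0,u]^N$ satisfy $\sum_kb_k^2/v_k\le1$. By Cauchy–Schwarz,
$$\langle\alpha,b\rangle=\langle x,b\rangle+\langle\alpha-x,b\rangle\le\sqrt{V(x)}+u\|\alpha-x\|_1.$$
It suffices to find a pair with equality. If $u\le s$, take $x=0$ and $b=u\mathbf 1$.

If $u>s$, let $b_k=\min\{u,\alpha_kv_k/z\}$ for $z>0$. The sum $\sum_kb_k^2/v_k$ is continuous in $z$. It tends to $u^2/s^2>1$ as $z\to0$, and to $0$ as $z\to\infty$. Choose $z$ so that it equals $1$, and put
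$$x_k=zb_k/v_k=\min\{\alpha_k,zu/v_k\}.$$
Then $\langle x,b\rangle=z=\sqrt{V(x)}$, and $b_k=u$ whenever $x_k<\alpha_k$. So equality holds. $\blacksquare$

*Proof of Lemma 2.* Since $M((\kappa-1)\Delta)=(r-1)\Delta$, we have
$$V(x/r)\le\Delta^2,\qquad1+(\kappa-1)\|\alpha-x\|_1\le r.$$
Let $\tilde p=\max\{y,x/r\}$ and $Z=\|\tilde p\|_1$. For every $S$,
$$1+(\kappa-1)\alpha(S)\le r+(\kappa-1)x(S)\le r\big(1+(\kappa-1)Zp^\star(S)\big).$$
Hence $\rho(p^\star)\le r\max\{1,Z\}$. Also, $V(p^\star)\le(V(y)+\Delta^2)/Z^2$.

Suppose $\sqrt\Gamma\le2\Delta$. Then $V(y)=s^2\le\Delta^2$, $Z\in[1,2]$ and $B(p^\star)\le4\Delta^2$. It follows that $\Psi(p^\star)\le r\Delta^2(2/Z+4Z)\le9\mathcal R$.

Suppose $\sqrt\Gamma>2\Delta$. The definition of $\Delta$ forces $M(G)\le\Delta$. Thus $V(y)\le\Delta^2$ and $\|\alpha-y\|_1\le\Delta/G\le1/2$. Since $y\le\tilde p\le\alpha$, we have $Z\in[1/2,1]$ and $p^\star\ge y$. Therefore
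$$d_{TV}(\alpha,p^\star)=\sum_k(\alpha_k-p_k^\star)_+\le\Delta/G,$$
so $B(p^\star)\le\Delta^2$. It follows that $\Psi(p^\star)\le r(8\Delta^2+\Delta^2)=9\mathcal R$. $\blacksquare$

### C. Proof of Theorem 2

*1) The instances.* We combine a perturbation $a$ that moves the minimizer with a perturbation $c$ that raises the curvature.

If $\Delta=s$, let $a=s\mathbf 1$. Otherwise $\Delta=\min\{\sqrt\Gamma,M(G)\}$, and we let $a=(\Delta/M(G))\,b^{(G)}\in[0,G]^N$. In both cases, $\langle\alpha,a\rangle=\Delta$ and $\sum_ka_k^2/v_k\le1$.

Set
$$c=b^{((\kappa-1)\Delta)},\qquad h_k=1+c_k/\Delta\in[1,\kappa],\qquad\bar h=\langle\alpha,h\rangle,\qquad b=a+c.$$
By Lemma 1,
$$\bar h\Delta^2=\mathcal R,\qquad\langle\alpha,b\rangle=\bar h\Delta,\qquad\sum_kb_k^2/v_k\le4.\tag{10}$$
Define
$$\psi_k(w)=\frac{h_k}2w^2+\frac{\kappa-h_k}2(w-\Delta)_+^2.$$
In instance $\iota\in\{0,1\}$, a batch loss of client $k$ is $\psi_k(w)-Yw$, with $Y\sim\mathcal N(\iota b_k,\sigma_k^2)$. Its expectation $F_k^\iota(w)=\psi_k(w)-\iota b_kw$ is $1$-strongly convex and $\kappa$-smooth. By (10), the global objective is $\bar h$-strongly convex with minimizer $\iota\Delta$.

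*2) Heterogeneity.* In instance $0$, every client is minimized at $0$, so the instance belongs to $\mathcal F(0)$.

In instance $1$, the derivative of $F_k^1$ at $\Delta$ is $\Delta-a_k$. It vanishes when $\Delta=s$. Otherwise there are two cases.

- If $a_k\le\Delta$, strong convexity bounds the local gap by $\Delta^2/2\le\Gamma/2$.
- If $a_k>\Delta$, the local minimizer lies to the right of $\Delta$, where the curvature is $\kappa$. The gap is $(a_k-\Delta)^2/(2\kappa)\le\Gamma/2$.

So instance $1$ belongs to $\mathcal F(\Gamma)$. In both instances, smoothness also gives
$$F_k(0)-F_k^*\le2\big(F_k(w^*)-F_k^*\big)+\kappa\Delta^2\le\Gamma+\kappa\Delta^2,$$
which is the initial bound used in Section IV, with $w_0=0$.

*3) Testing.* Guess $\iota=1$ when $\hat w\ge\Delta/2$. A wrong guess implies $\epsilon(\hat w)\ge\bar h\Delta^2/8=\mathcal R/8$.

Given the trace, all information about $\iota$ is contained in the variables $Y$. Their two laws are Gaussian, with a common covariance and squared Mahalanobis distance
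$$X=\sum_k\hat n_kb_k^2/\sigma_k^2.$$
The two error probabilities of any test therefore sum to at least $2\Phi(-\sqrt X/2)$, where $\Phi$ is the standard normal distribution function. This expression is convex and decreasing in $X$, and $\mathbb E[X\mid\mathcal E]\le4$ by (10).

By Jensen's inequality, in one of the instances the guess is wrong with conditional probability at least $\Phi(-1)$. Since $\Phi(-1)/8>1/51$, the theorem follows. $\blacksquare$

### D. Proofs of Theorem 3 and of (7)

*Part (a).* There are $J=\lfloor T/\tau\rfloor\ge T/(2\tau)$ blocks, and $K\ge T/(8\tau)$. The number of good blocks stochastically dominates a binomial $(J,1/2)$ variable. By Hoeffding's inequality, it is below $K$ with probability at most $e^{-J/8}$. In that case the output $w_0$ has $\epsilon_p(w_0)\le\epsilon_0$.

Now condition on a trace with at least $K$ good blocks. The answers are fresh unbiased gradients of $F_p$, with variance at most
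$$\varsigma^2=\sum_k\frac{8p_k^2\sigma_k^2}{E\pi_k\tau}=\frac{8T}\tau V(p)\le64K\,V(p).$$
Combining the two cases with (5),
$$\mathbb E\,\epsilon_p(\hat w)\le64C_0V(p)+C_0\epsilon_0e^{-T/(8C_0\tau\sqrt\kappa)}+\epsilon_0e^{-T/(16\tau)}.$$
Apply Theorem 1, using $\rho(p)\le\kappa$ for the exponential terms.

*Part (b).* We have $\hat F_p=F_p+\langle\xi_p,\cdot\rangle$ with $\mathbb E\|\xi_p\|^2\le V(p)$. Its minimizer satisfies $\nabla F_p(\hat w)=-\xi_p$, so $\epsilon_p(\hat w)\le\|\xi_p\|^2/2$. Apply Theorem 1. $\blacksquare$

*Proof of (7).* Write (7) as $\tau=\tau_1\tau_2$, and fix a client $k$. From any initial state, let $I_t$ be its availability indicators and let $X=\sum_{t\le\tau_1}I_t$. Then $|\mathbb EI_t-\pi_k|\le|\lambda_k|^t$ and $|\mathrm{Cov}(I_t,I_{t+i})|\le|\lambda_k|^i\,\mathbb EI_t$. Hence
$$\mathbb EX\ge\frac{63}{64}\pi_k\tau_1\ge\frac{63}{1-|\lambda_k|},\qquad\mathrm{Var}\,X\le\frac{2\,\mathbb EX}{1-|\lambda_k|}.$$
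By Chebyshev's inequality, $X\ge\mathbb EX/2\ge\pi_k\tau_1/4$ with probability at least $1-8/63>3/4$.

Among $\tau_2$ consecutive windows, at least half have this property, except with probability $e^{-\tau_2/8}\le1/(2N)$. A union bound over the clients concludes. $\blacksquare$

### E. Proof of Theorem 4

*Part (a).* Let $p=p^\star$, $\rho=\rho(p)$ and $\delta=d_{TV}(\alpha,p)$. By Lemma 2, it suffices to find $S$ with $\Psi(\alpha^S)\le32\Lambda\kappa^{2/3}\Psi(p)$. Write $\gamma=1-\alpha(S)$.

*Case 1: $\kappa\ge8$ and $\rho\le\kappa^{1/3}$.* Take $S=\{k:\alpha_k\le2\rho p_k\}$. Then $p(S^c)\le\gamma/(2\rho)$, so $\gamma\le2\delta$. The definition of $\rho$, applied to $S^c$, gives
$$1+(\kappa-1)\gamma\le\rho+(\kappa-1)\gamma/2.$$
Thus $(\kappa-1)\gamma\le2(\rho-1)$. This yields $\gamma\le2\rho/\kappa\le1/2$ and, by (4), $\rho(\alpha^S)\le2\rho$. Moreover, $\alpha^S\le4\rho p$ and $B(\alpha^S)\le4B(p)$. Hence $\Psi(\alpha^S)\le32\rho^2\Psi(p)$, as required.

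*Case 2: otherwise.* Now $\rho(\alpha^S)\le\kappa\le2\kappa^{2/3}\rho$ for every $S$. It suffices to obtain
$$V(\alpha^S)+B(\alpha^S)\le16\Lambda\,[V(p)+B(p)].$$
If $\delta\le1/4$, take $S=\{k:\alpha_k\le2p_k\}$. Then $\gamma\le2\delta\le1/2$, so $\alpha^S\le4p$ and $B(\alpha^S)\le4B(p)$.

If $\delta>1/4$, then $B(\alpha^S)\le\Gamma\le16B(p)$ for every $S$. Take the class $S=\{k:2^j\le\alpha_kv_k<2^{j+1}\}$ with the largest value of $\sum_{k\in S}1/v_k$. Then
$$V(\alpha^S)\le\frac{2^{j+1}}{\alpha(S)}\le\frac2{\sum_{k\in S}1/v_k}\le2\Lambda s^2\le2\Lambda V(p).$$

*Part (b).* Let $m=\kappa^{1/3}$, $\alpha_3=m^{-2}$ and $\alpha_1=\alpha_2$. Choose counts and noise levels so that $v=(1,m^2,m^7)$. In $\mathbb R^3$, take $F_k(w)=\frac12w^\top H_kw$ with
$$H_1=\mathrm{diag}(1,1,1),\qquad H_2=\mathrm{diag}(\kappa,1,1),\qquad H_3=\mathrm{diag}(\kappa,\kappa,1),$$
and additive gradient noise $\mathcal N(0,\sigma_k^2I/3)$.

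Here $\Gamma=0$ and $\Delta=s\le1$. The choice $x=(\alpha_1,\alpha_2,0)$ shows that
$$M((\kappa-1)\Delta)\le\tfrac12\sqrt{1+m^2}+m\le2m.$$
Hence $\mathcal R\le3m$.

Fix $S$ and let $j=\max S$. Every retained client has curvature $1$ along coordinate $j$. So coordinate $j$ of the minimizer of $\hat F_{\alpha^S}$ is a centered Gaussian with variance $V(\alpha^S)/3$. The following lower bounds hold:

| $j$ | $V(\alpha^S)$ | Curvature of $F$ along coordinate $j$ |
|---|---|---|
| 1 | $1$ | $\kappa/2$ |
| 2 | $m^2/4$ | $m$ |
| 3 | $m^3$ | $1$ |

In each row the product is at least $\kappa/4$. The error is therefore at least $\kappa Z_S^2/24$, with $Z_S$ standard normal. By a union bound, all seven variables $|Z_S|$ exceed $1/12$ with probability at least $1-\frac7{12}\sqrt{2/\pi}>\frac12$. $\blacksquare$

### F. Proof of Theorem 5

*Part (a).* Let $j=j(\Gamma)$ and suppose $j\ge8$. By minimality, $\mathcal R(n/j,\Gamma)>2^{j-1}R_0$. By (3),
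$$R':=\mathcal R(8n/j,\Gamma)\ge2^{j-4}R_0.$$
Build the two instances of Appendix C for the counts $8n/j$. Let $P_0,P_1$ be the laws of the observations under the actual availability process. By (10), $\mathrm{KL}(P_1\|P_0)=\mathbb EX/2\le j/4$. Let $\mathcal A$ be the event that the guess is $1$.

If $P_1(\mathcal A)\le1/2$, the expected error on instance $1$ is at least $R'/16\ge2^{-8}\mathcal R^{\rm ad}(\Gamma)$.

Otherwise, the data-processing inequality gives
$$j/4\ge\tfrac12\ln\big(1/P_0(\mathcal A)\big)-\ln2,$$
so $P_0(\mathcal A)\ge e^{-j/2}/4$. The expected error on instance $0$, which belongs to $\mathcal F(0)$, is then at least $2^{-9}(2/\sqrt e)^jR_0$. Since $2>\sqrt e$, this contradicts the hypothesis when $j$ exceeds some $j_0(A)\ge8$.

For $j\le j_0(A)$, Theorem 2 gives the bound $R_0/51\ge2^{-j_0(A)}\mathcal R^{\rm ad}(\Gamma)/51$.

*Part (b).* For $j\ge0$, let
$$\Gamma_j=\sup\{\Gamma':\mathcal R(n/(j+1),\Gamma')\le2^jR_0\}.$$
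By (3), these sets contain $0$ and grow with $j$. Hence $\Gamma\le\Gamma_j$ for all $j\ge j(\Gamma)$.

Let $p^j$ be the weights of Lemma 2 for $(n/(j+1),\Gamma_j)$. Let $B_j$ be $B(p^j)$ evaluated at $\Gamma_j$, and put $Q_j=(j+1)V(p^j)+B_j$. Then
$$\rho(p^j)\,Q_j\le9\cdot2^jR_0.\tag{11}$$
If $\Gamma_j=\infty$, take $p^j=\alpha$ and $B_j=0$. Then (11) still holds, because $M(u)\to\sqrt{V(\alpha)}$ as $u\to\infty$.

Define the sets
$$\mathcal C_j=\{w:\hat F_{p^j}(w)-\min\hat F_{p^j}\le8Q_j\}.$$
The algorithm returns a point of $\bigcap_{i\ge j}\mathcal C_i$, for the least $j$ at which this intersection is nonempty.

We need one elementary fact. If $f$ is $1$-strongly convex with minimizer $w_f$, and $g=f+\langle\xi,\cdot\rangle$, then
$$g(w)-g^*\le f(w)-f^*+\|\xi\|\,\|w-w_f\|+\tfrac12\|\xi\|^2\le2\big(f(w)-f^*\big)+\|\xi\|^2.\tag{12}$$
The same holds with $f$ and $g$ exchanged.

Let $\mathcal G_j$ be the event $\|\xi_{p^j}\|^2\le8(j+1)V(p^j)$. Diagonalizing the covariance and using Jensen's inequality gives $\mathbb E\exp\big(\|\xi_p\|^2/(4V(p))\big)\le\sqrt2$. Hence $\mathbb P(\mathcal G_j^c)\le\sqrt2\,e^{-2(j+1)}$.

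For $j\ge j(\Gamma)$, (9) gives $\epsilon_{p^j}(w^*)\le\min\{\Gamma,\zeta^2/2\}\le4B_j$. On $\mathcal G_j$, (12) then has two consequences:

- The set $\mathcal C_j$ contains $w^*$.
- Every $w\in\mathcal C_j$ has $\epsilon_{p^j}(w)\le24Q_j$. By Theorem 1 and (11), $\epsilon(w)\le1008\cdot2^jR_0$.

Let $J$ be the least $j\ge j(\Gamma)$ such that $\mathcal G_i$ holds for all $i\ge j$. It is almost surely finite by the Borel–Cantelli lemma. Since $w^*\in\bigcap_{i\ge J}\mathcal C_i$, the output belongs to $\mathcal C_J$. Finally,
$$\mathbb E\,2^J\le2^{j(\Gamma)}+\sum_{j\ge0}2^{j+1}\sqrt2\,e^{-2(j+1)}\le2^{j(\Gamma)}+1.$$
Therefore $\mathbb E\,\epsilon(\hat w)\le2016\,\mathcal R^{\rm ad}(\Gamma)$. $\blacksquare$
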